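\documentclass{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title[Exact, fast and stable transforms at arbitrary points]
{Exact, fast and stable algorithms for Cauchy sums, polynomial transforms and Abel inversion at arbitrary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65G50, 65T50, 65R32, 68Q25}
\keywords{Abel inversion, Trummer's problem, Orthogonal polynomials, Multipoint evaluation, Rounding errors}

\begin{abstract}
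The Fast Fourier Transform is exact, fast and numerically stable. At arbitrary points, the known fast transforms give up either exactness or the guarantee of stability. We show that this is not necessary. For any complex nodes, the $N$ sums $\sum_j q_j/(x_i-y_j)$ can be computed exactly in $O(N\log^2N)$ operations, by an algorithm in which rounding changes each term by a relative amount $O(u\log^2N)$. The algorithm does not depend on the unit roundoff $u$. We deduce exact and stable algorithms for multipoint polynomial evaluation, at the same cost, and, in $O(N\log^3N)$ operations, for the transform of any family of real orthogonal polynomials at any real points and for least-squares Abel inversion from arbitrarily placed samples. The results hold in the standard rounding model, without overflow or underflow and with $u\log^4N$ small, and use precomputed constants that depend on the nodes and on the family. For Cauchy sums, a variant of cost $O(N\log^3N)$ needs only roots of unity and a partition of the matrix into blocks.
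\end{abstract}

\maketitle

\section{Introduction}
\label{se:intro}

Our starting point is the numerical solution of Abel's equation
\beq
g(x)=(Af)(x)\doteq\int_0^x\frac{f(y)}{\sqrt{x-y}}\,\rmd y\qquad(0\leqslant x\leqslant1),
\label{abel}
\eeq
which links a radially symmetric density to its line integrals in plasma diagnostics, X-ray imaging and radio occultation. De Micheli \cite{DeMicheli} showed that the Legendre coefficients of $f$ are, up to known factors, Fourier coefficients of a function built from $g(\sin^2(t/2))$. If the samples are equispaced in $t$, one Fast Fourier Transform (FFT) inverts \eqref{abel}, and the inversion inherits three properties of the FFT. It is \emph{fast}, with a cost nearly linear in the number $N$ of samples. It is \emph{exact}: without rounding it solves the discrete problem, and no tolerance enters its cost. It is \emph{stable}: rounding errors grow only logarithmically with $N$.

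Measurements, however, come at the points dictated by the instrument. For this case Ref. \cite{DeMicheli} suggests a nonuniform FFT, and for summing the Legendre series it suggests the method of \cite{Alpert}. Both are approximations. Can the three properties be kept at arbitrary points? The obstacle is not peculiar to \eqref{abel}. Its basic form is Trummer's problem, the computation of the Cauchy sums
\beq
s_i=\sum_{j:\,y_j\neq x_i}\frac{q_j}{x_i-y_j}\qquad(i=1,\dots,N),
\label{cauchy}
\eeq
which also give the field of $N$ point charges or vortices in the plane.

Two families of fast methods exist for such problems. The algebraic ones are exact. They take $O(N\log^2N)$ operations for multipoint evaluation \cite{Borodin}, for the sums \eqref{cauchy} \cite{Gerasoulis}, and for orthogonal polynomial transforms \cite{Driscoll,Potts}. (We base all counts on the ordinary FFT; for a slightly faster exact Fourier transform with unrestricted coefficients, see \cite{OpenAI}.) But they pass through exponentially large quantities. Pan \cite[\S3.3]{Pan} explains that the first two need about $N$ extra bits, and the unified theory of \cite{DeSa} leaves stability for future work. The methods of the second family behave well numerically, but they truncate an expansion, so their operation count grows with the accuracy required. They include the fast multipole method \cite{Greengard}, the nonuniform FFT \cite{Dutt}, and the polynomial algorithms of \cite{Alpert,Pan,Tygert}. The strongest result of this kind that we know is due to Moroz \cite{Moroz}, who evaluates a normalized polynomial in the unit disc to $p$ bits with a bit cost nearly linear in $Np$. His algorithm also depends on $p$ and is not exact. We know of no published fast algorithm for arbitrary nodes that is both exact and provably stable.

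In this paper we construct such algorithms. We use the standard rounding model, with unit roundoff $u$, no overflow or underflow, and $u\log^4N$ small. Constants that do not depend on the input vector are stored in advance, as the roots of unity are in the FFT. In Section \ref{se:cauchy} we prove the main result, Theorem \ref{the:cauchy}: for all complex nodes the sums \eqref{cauchy} can be computed exactly in $O(N\log^2N)$ operations, with a relative rounding error $O(u\log^2N)$ in each term. The cost is that of the classical algebraic method, while the error bound has the form of that for direct summation. Theorem \ref{the:uniform} shows that, given a partition of the matrix into blocks, the node-dependent constants can be dispensed with at the price of one logarithm. Section \ref{se:poly} treats polynomial evaluation in $O(N\log^2N)$ operations, and all real orthogonal polynomial transforms at real points in $O(N\log^3N)$. In Section \ref{se:abel} we return to \eqref{abel} and compute, at the latter cost, a least-squares solution together with the discrepancies of all truncation indices. The implied constants are absolute but very large, and we claim no practical advantage at a fixed precision.

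The idea is to use multipole expansions without truncating them. The field of $n$ charges is a rational function, so its infinite tail can be handled exactly by algebra. Fast algebra on the terms of order about $L$ amplifies errors by $C^L$, but geometric separation damps those same terms by $\rho^L$, and $\rho$ can be fixed below $1/C$. Combinations of multipole and algebraic methods were proposed, for approximate computation, in \cite{PanReifTate}, and scaled FFTs for translating expansions appear in \cite{Elliott}. Our partition of the matrix is a semi-separated pair decomposition \cite{Abam,Varadarajan}. We build it from well-separated pairs \cite{Callahan} in such a way that the blocks can share their expansions.

\section{Evaluation of Cauchy sums by exact multipole expansions}
\label{se:cauchy}

Throughout, $N\geqslant2$, $C$ denotes absolute constants which may change from line to line, and ``small'' means smaller than a suitable absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|M|$ for the matrix of the moduli of the entries of $M$. Inequalities between matrices are entrywise. For a polynomial $h$, $\|h\|_1$ is the sum of the moduli of its coefficients.

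\subsection{Linear algorithms and rounding errors}

A \emph{linear algorithm} is an acyclic network of gates, each of which adds two values, duplicates a value, or multiplies a value by a stored complex constant. Its \emph{size} is the number of gates and its \emph{depth} $d$ is the length of the longest path. It computes $q\mapsto Mq$, where $M_{ij}$ is the sum, over the paths from input $j$ to output $i$, of the products of the constants on the path. Replacing the constants by their moduli gives the \emph{majorant} $\overline M$ of the algorithm. Reversing the network, so that additions and duplications are exchanged, gives an algorithm for $M^T$ with the same size and depth and with majorant $\overline M^T$.

We assume that each addition or multiplication returns its exact result times $1+\delta$, with $\delta$ complex and $|\delta|\leqslant u$. If $u$ is a fixed multiple of the machine precision, this covers complex arithmetic and the rounding of the constants \cite[Ch.~2--3]{Higham}. Overflow and underflow are excluded. This matters, since intermediate values may be as large as $C^N$. Each path collects at most $d$ factors $1+\delta$, so the computed output is
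\beq
(M+\Delta)q,\qquad|\Delta|\leqslant\left((1+u)^d-1\right)\overline M\leqslant2du\,\overline M\qquad(du\leqslant1).
\label{round}
\eeq

Assign a \emph{scale} $\theta_j>0$ to each input $q_j$. The \emph{height} $\hgt(v)$ of a computed value $v$ is the least $H$ such that, for every $j$, the majorant entry from $q_j$ to $v$ is at most $H\theta_j$. The height of a sum is at most the sum of the heights. It is their maximum if the summands are computed from disjoint sets of inputs.

In the radix-two FFT there is one path from each input to each output, and the constants have modulus one. Hence, when we multiply a computed polynomial $v$ by a stored polynomial $h$ using FFTs, each majorant entry is the mean modulus of the discrete Fourier transform of $h$, which is at most $\|h\|_1$. Therefore
\beq
\hgt\big((hv)_k\big)\leqslant\|h\|_1\sum_l\hgt(v_l).
\label{conv}
\eeq
For degrees $O(n)$ the size is $O(n\log2n)$ and the depth $O(\log2n)$. All polynomial products below are computed in this way.

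\subsection{Operations on expansions}

Let $S$ be a set of indices, with nodes $|b_j|\leqslant1$ and fixed complex weights $\omega_j$. Define
\[
F(s)=\sum_{j\in S}\frac{\omega_jq_j}{1-b_js}=\sum_{k\geqslant0}m_ks^k,\qquad D(s)=\prod_{j\in S}(1-b_js).
\]
If $n\geqslant|S|$, summing the tails of the geometric series gives
\beq
F(s)=\sum_{k<n}m_ks^k+s^n\frac{R(s)}{D(s)},\qquad R=D\sum_{k<n}m_{n+k}s^k\bmod s^n.
\label{split}
\eeq
Put $K=64$ and $\ang0=0$. For $k\geqslant1$ let $\ang k$ be the least power of two exceeding $k$, so that $k<\ang k\leqslant2k$. An \emph{expansion of $S$ of order $n$}, where $n\geqslant|S|$ is a power of two, is the list $m_0,\dots,m_{n-1}$, computed from the inputs $q_j$ with $j\in S$ alone, in such a way that
\beq
\hgt(m_k)\leqslant K^{\ang k}.
\label{inv}
\eeq
The first lemma shows that \eqref{inv} can be maintained with no loss, however often the expansion is transformed.

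\begin{lemma}
\label{lem:ops}
From an expansion of order $n$ one can obtain, with size $O(n\log2n)$ and depth $O(\log2n)$:
\begin{itemize}
\item[(i)] an expansion of order $2n$, and the coefficients of $R$ with heights at most $C^n$;
\item[(ii)] an expansion of order $n$ for the nodes $\beta+\lambda b_j$, provided that these lie in the closed unit disc and that either $\beta=0$, $|\lambda|\leqslant1$, or $|\beta|\leqslant1$, $|\lambda|\leqslant K^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The polynomial $P=DF$ has degree less than $n$, so it equals $D\sum_{k<n}m_ks^k\bmod s^n$. Since $\|D\|_1\leqslant2^n$, its coefficients have heights at most $n2^nK^n$. We read the moments with $n\leqslant k<2n$ from $P\cdot(1/D\bmod s^{2n})$ and keep the old ones. Comparison with $(1-s)^{-n}$ gives
\beq
\|1/D\bmod s^{2n}\|_1\leqslant\binom{3n-1}{n}\leqslant8^n.
\label{recip}
\eeq
By \eqref{conv} the new heights are at most $n^216^nK^n\leqslant K^{2n}=K^{\ang k}$. One more product gives $R$, with heights at most $n2^nK^{2n}$.

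(ii) Multiply $m_l$ by $\lambda^l$. This settles the first case. In the second, the values $\lambda^lm_l$ have heights at most $1$. The moment of order zero is unchanged. For $L=2,4,\dots,n$ and $L/2\leqslant k<L$, the new moment $\sum_l\binom kl\beta^{k-l}\lambda^lm_l$ is $k!/L^k$ times the coefficient of $s^k$ in
\[
\Big(\sum_{l<L}\frac{(\beta L)^l}{l!}\,s^l\Big)\Big(\sum_{l<L}\frac{L^l}{l!}\,\lambda^lm_l\,s^l\Big).
\]
As $k!/L^k\leqslant1$, its height is at most $e^{2L}\leqslant K^L=K^{\ang k}$. The sizes $O(L\log L)$ sum to $O(n\log2n)$.
\end{proof}

Expansions of two disjoint sets can thus be \emph{merged}. We double their orders until both equal the least power of two admissible for the union $S$, and add them. This takes size $O(|S|\log2|S|)$.

The next two operations involve the whole infinite expansion.

\begin{lemma}
\label{lem:far}
Let $\rho>0$ be small. From an expansion of order $n$ one can obtain, with size $O(n\log2n)$ and depth $O(\log2n)$:
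\begin{itemize}
\item[(i)] for $|\lambda|\leqslant\rho$, the values $\nu_k=\sum_j\omega_jq_j(1-\lambda b_j)^{-k-1}$, $k<n$, with $\hgt(\nu_k)\leqslant C\,8^k$;
\item[(ii)] for at most $n$ given distinct points $|a_i|\leqslant1$, a polynomial $G$ of degree less than $4n$ such that $G(a_i)=F(\rho a_i)$ and $\sum_kK^{\ang k}\hgt(G_k)\leqslant3$.
\end{itemize}
\end{lemma}

\begin{proof}
No constant $C$ in this proof depends on $\rho$.

(i) We first give an algorithm for the Pascal matrix $\big(\binom{k+l}k\big)_{k,l<2n}$ with majorant at most $C\,8^{k+l}$. The entry $k=l=0$ is treated directly. For $L=2,4,\dots,4n$, the entries with $L/2\leqslant k+l<L$ form the matrix
\[
\frac{L^k}{k!}\,h_{k+l}\,\frac{L^l}{l!}\quad(k,l<L),\qquad
h_p=\begin{cases}p!/L^p&\text{if }L/2\leqslant p<L,\\0&\text{otherwise.}\end{cases}
\]
The Hankel factor is applied by multiplying the reversed input by $h$. We have $h_p\leqslant2^{-L/2}$ and $L^k/k!\leqslant8^ke^{L/8}$. So the majorant of this part is at most $8^{k+l}L(e^{1/4}/\sqrt2)^L$, which is summable over $L$ because $e^{1/4}<\sqrt2$.

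Now $\sum_k\nu_kt^k=(1-t)^{-1}F(\lambda/(1-t))$. By \eqref{split} this equals
\[
\sum_{l<n}\frac{\lambda^lm_l}{(1-t)^{l+1}}+\frac1{D(\lambda/(1-t))}\sum_{l<n}\frac{\lambda^{n+l}R_l}{(1-t)^{n+l+1}}.
\]
The Pascal matrix expands both sums modulo $t^n$. The $k$-th coefficient of the first has height at most $C8^k\sum_l(8\rho K^2)^l\leqslant C8^k$. The coefficients of the second have heights at most $(C\rho)^n$. The factor in front of it has modulus at most $2^n$ for $|t|\leqslant1/2$, so its truncation modulo $t^n$ has norm at most $4^n$. By \eqref{conv} the product still has heights at most $(C\rho)^n\leqslant1$.

(ii) Let $W$ be the polynomial interpolating $1/D(\rho a)$ at the $a_i$. This function is analytic and bounded by $2^n$ for $|a|\leqslant2$. By Cauchy's formula its divided differences are at most $2^{n+1}$, and Newton's form gives $\|W\|_1\leqslant2\cdot4^n$. Set
\[
G(a)=\sum_{k<n}\rho^km_ka^k+\rho^na^nR(\rho a)W(a).
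\]
By \eqref{split}, $G(a_i)=F(\rho a_i)$. The coefficients with $k\geqslant n$ have heights at most $(C\rho)^n$. Hence, for small $\rho$,
\[
\sum_kK^{\ang k}\hgt(G_k)\leqslant\sum_{k<n}(\rho K^4)^k+3nK^{4n}(C\rho)^n\leqslant3.\qedhere
\]
\end{proof}

From now on $\rho$ is a fixed small power of two, and $\sigma\doteq K^2/\rho$.

\subsection{Partition of the matrix}
\label{subse:blocks}

Let $z_1,\dots,z_N$ be distinct points in a half-open square whose side is a power of two. Divide the square into $K^2\times K^2$ equal half-open squares, and repeat indefinitely. We call all these squares \emph{cells}, and write $|U|$ for the number of points in $U$. Two cells of side $r$ are \emph{separated} if their distance is at least $\sigma r$. A \emph{minimal pair} consists of two nonempty separated cells whose parents are not separated. We write it once, as $(U,V)$ with $|U|\leqslant|V|$. Every unordered pair of points is split between the cells of exactly one minimal pair. The diameter of $U\cup V$ is at most $C_1r$, where $C_1=(\sigma+3)K^2$.

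Link each nonempty cell to one child with the largest number of points. This splits the nonempty cells into descending \emph{chains}. Fix a chain, let $T$ be its top cell, and let $c$ be the point $z_j$ to which it shrinks. List the minimal pairs $(U_s,V_s)$, $s=1,2,\dots$, with $V_s$ on the chain, in order of nondecreasing side $r_s$. Then $V_0\doteq\emptyset\subset V_1\subseteq V_2\subseteq\cdots$. No point $z$ lies in two of the $U_s$, since $\{z,c\}$ belongs to only one minimal pair. Put
\[
\alpha_s=|U_s|,\qquad\beta_s=|V_s\setminus V_{s-1}|,\qquad w_s=\alpha_s+\beta_s,\qquad w=\sum_sw_s.
\]
By \cite{Gilbert} there is a binary tree whose leaves are the indices $s$ in their natural order, and in which leaf $s$ has depth at most $\log_2(w/w_s)+2$. The \emph{weight} of a vertex is the sum of the $w_s$ below it. To the leaf $s$, and to a vertex whose children cover $[s_1,s]$ and $[s+1,s_2]$, we attach respectively the \emph{blocks}
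\beq
U_s\times(V_s\setminus V_{s-1}),\qquad(U_{s+1}\cup\dots\cup U_{s_2})\times(V_s\setminus V_{s_1-1}).
\label{blocks}
\eeq
As sets of pairs of points, these blocks partition $\bigcup_sU_s\times V_s$. In either block $X\times Y$ of \eqref{blocks}, the \emph{sources} $Y$ lie in $V_s$, the \emph{targets} $X$ are at distance at least $\sigma r_s$ from $c$, and $|X|+|Y|$ is at most the weight of the vertex.

\begin{proposition}
\label{pro:weight}
The sum of the weights of all vertices, over all chains, is $O(N\log N)$.
\end{proposition}

\begin{proof}
For a nonnegative vector $\xi$ with sum $\bar\xi$, put $H(\xi)=\sum_s\xi_s\log(e\bar\xi/\xi_s)\geqslant\bar\xi$. The vertices of one chain have total weight at most $3H(\alpha+\beta)$. Since $\bar\alpha\log(w/\bar\alpha)\leqslant\bar\beta$ and $\bar\beta\log(w/\bar\beta)\leqslant\bar\alpha$, we have
\[
H(\alpha+\beta)\leqslant H(\alpha)+H(\beta)+w\leqslant2H(\alpha)+2H(\beta).
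\]

Consider first $H(\beta)$, to which each point $z\in V_s\setminus V_{s-1}$ contributes at most $\log(e|T|/\beta_s)$. If $z\neq c$, let $T'$ be the largest cell containing $z$ but not $c$. It is the top of the next chain on the way down to $z$. Moreover $T'\subseteq V_s\setminus V_{s-1}$ and $|T'|\leqslant|T|/2$. So $z$ contributes at most $\log(e|T|/|T'|)$, while $c$ contributes at most $\log(e|T|)$. A fixed point lies in at most $1+\log_2N$ top cells, and its contributions telescope to $O(\log N)$.

Next let $A_s=\alpha_1+\dots+\alpha_s$. From $\sum_s\alpha_s\log(\bar\alpha/A_s)\leqslant\int_0^{\bar\alpha}\log(\bar\alpha/t)\,\rmd t=\bar\alpha$ we get $H(\alpha)\leqslant2\sum_s\alpha_s\log(eA_s/\alpha_s)$. For a cell $V$ of side $r$, let $V^*$ be the concentric square of side $(2C_1+2)r$. Then $A_s\leqslant|V_s^*|$, and it remains to show that
\beq
\sum_{(U,V)}|U|\log\frac{e|V^*|}{|U|}=O(N\log N).
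\label{entropy}
\eeq
Rescale so that the largest cell has side $1$, and fix an integer $h$ with $K^{2h}\geqslant4(2C_1+2)$. Translate all the nested grids of sides $K^{2h},K^{2h-2},\dots$ by one random vector, uniform in $[0,K^{2h})^2$. For a translated square $Z$ of side $K^{2h}r$, let $n=|Z|$, let $n_i$ count the points in its subsquares of side $r$, and put $\mathcal E(Z)=\sum_in_i\log(n/n_i)$. Telescoping for each point gives $\sum_Z\mathcal E(Z)\leqslant hN\log N$.

Take a minimal pair of side $r$, and put $k=|U|$. With probability at least $1/2$, $V^*$ lies in one square $Z$ of side $K^{2h}r$. No subsquare then meets both $U$ and $V$, so $n_i\leqslant n-k$ for all $i$. If all $n_i\leqslant n/2$, then $\mathcal E(Z)\geqslant n\log2$. Otherwise the number $t$ of points outside the fullest subsquare satisfies $k\leqslant t<n/2$, and $\mathcal E(Z)\geqslant t\log(n/t)\geqslant\frac13t\log(en/t)$. As $t\log(en/t)$ increases on $(0,n]$, in both cases
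\[
\mathcal E(Z)\geqslant\tfrac13\,k\log(en/k)\geqslant\tfrac13\,|U|\log(e|V^*|/|U|).
\]
A given $Z$ contains only a bounded number of pairs of cells of side $r$. Taking expectations proves \eqref{entropy}.
\end{proof}

\subsection{The summation algorithm}

\begin{theorem}
\label{the:cauchy}
Let $(x_i)$ and $(y_j)$ be arbitrary lists of at most $N$ complex numbers. Put $\Gamma_{ij}=1/(x_i-y_j)$ if $x_i\neq y_j$, and $\Gamma_{ij}=0$ otherwise. There is a linear algorithm for $\Gamma$, with constants depending only on the nodes, of size $O(N\log^2N)$, depth $O(\log^2N)$ and majorant at most $C|\Gamma|$. In the rounding model above, if $u\log^2N$ is small, it returns
\beq
\hat s_i=\sum_{j:\,y_j\neq x_i}\frac{q_j(1+\epsilon_{ij})}{x_i-y_j},\qquad|\epsilon_{ij}|\leqslant Cu\log^2N.
\label{main}
\eeq
\end{theorem}

\begin{proof}
Take as points $z_j$ the distinct values in the two lists, adding inputs with equal nodes and duplicating outputs with equal nodes. It then suffices to treat $x_j=y_j=z_j$. In this case $\Gamma=\Gamma'-\Gamma'^T$, where $\Gamma'$ keeps the entries in the blocks \eqref{blocks}. We construct an algorithm for $\Gamma'$ and reverse it for $\Gamma'^T$.

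\emph{Expansions in cells.} If $V$ has center $c_V$ and side $r$, an expansion \emph{in $V$} has nodes $(z_j-c_V)/r$ and $\omega_j=\theta_j=1$. Lemma \ref{lem:ops}(ii) converts it to an expansion in any larger cell. Number the points so that every cell holds consecutive indices. For a single point, $q_j$ is an expansion in every cell containing it. For each longer dyadic interval of indices, we compute an expansion in the smallest cell containing it, by converting and merging those of its halves. The total size is $O(N\log^2N)$.

Any interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Convert these to a cell containing $I$ and merge them in order of increasing length. The costs grow geometrically, so we obtain an expansion of $I$ with additional size $O(|I|\log N)$. Each $U_s$ is an interval, and each set of sources $Y$ is a union of two intervals.

\emph{Sources.} For a block \eqref{blocks}, form the expansion of $Y$ in $V_s$. By Lemma \ref{lem:ops}(ii) with $\lambda=K^{-2}$, convert it to the nodes $b_j=(z_j-c)/(K^2r_s)$.

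\emph{Targets.} We build a second network, with its own inputs and its own expansions in cells, which will be reversed. An \emph{outer expansion of radius $r$} has
\[
\text{nodes }\frac r{z_i-c},\qquad\omega_i=\frac1{z_i-c},\qquad\theta_i=\frac{C_0}{|z_i-c|}.
\]
Let $b_i'$ be the nodes of the expansion of $U_s$ in its own cell, and let $\zeta=c_{U_s}-c$. Then $z_i-c=\zeta(1-\lambda b_i')$ with $\lambda=-r_s/\zeta$ and $|\zeta|\geqslant\sigma r_s$. The outer moments of radius $\sigma r_s$ are $(\sigma r_s)^k\zeta^{-k-1}\nu_k$. By Lemma \ref{lem:far}(i) they satisfy \eqref{inv} for a suitable absolute constant $C_0$. The radius can be decreased by Lemma \ref{lem:ops}(ii) with $\beta=0$. Merging up the binary tree, we obtain for each vertex covering $[s_1,s_2]$ an outer expansion of $U_{s_1}\cup\dots\cup U_{s_2}$ of radius $\sigma r_{s_1}$. In particular, for each block \eqref{blocks} we can obtain an outer expansion of $X$ with nodes $a_i=\sigma r_s/(z_i-c)$.

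\emph{Blocks.} Let $n$ be the least power of two with $n\geqslant\max(|X|,|Y|)$. Raise the order of the expansion of $Y$ to $n$, and that of $X$ to $4n$. With $G$ from Lemma \ref{lem:far}(ii),
\beq
\sum_{j\in Y}\frac{q_j}{z_i-z_j}=\frac{F(\rho a_i)}{z_i-c}=\sum_{k<4n}\omega_ia_i^k\,G_k\qquad(i\in X).
\label{oneblock}
\eeq
The last map is the transpose of the outer expansion of $X$. Thus, feeding the polynomials $G$ of all blocks into the reversed second network computes $\Gamma'q$. A path from input $j$ to output $i$ must pass through the block containing $(i,j)$, because expansions use only the inputs in their own sets. So the majorant entry is zero if there is no such block, and otherwise it is at most
\[
\theta_i\sum_kK^{\ang k}\hgt(G_k)\leqslant\frac{3C_0}{|z_i-c|}\leqslant\frac{6C_0}{|z_i-z_j|}.
\]

The work at a vertex is $O(\log N)$ times its weight, so Proposition \ref{pro:weight} gives the size. All trees have depth $O(\log N)$, and within either network the orders never decrease along a path. A path therefore meets $O(\log N)$ of the operations in Lemmas \ref{lem:ops} and \ref{lem:far}. Each has depth $O(\log N)$, including the duplication of its results by balanced trees. Finally, \eqref{main} follows from \eqref{round}.
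\end{proof}

Theorem \ref{the:cauchy} assumes correctly rounded constants. One may suspect that the need for extended precision has only been moved into their computation. The next result shows that it can be avoided there too.

\begin{theorem}
\label{the:uniform}
Suppose that the nodes are floating-point numbers, and that the blocks \eqref{blocks} are given by their index sets, their points $c$ and the powers of two $r_s$. Then the sums \eqref{cauchy} can be computed with $O(N\log^3N)$ comparisons and arithmetic operations of relative accuracy $u$, the only stored constants being roots of unity and powers of two. The result is exact if $u=0$, and satisfies \eqref{main} if $u\log^2N$ is small.
\end{theorem}

\begin{proof}
We compute the values $F(\rho a_i)$ in \eqref{oneblock} separately for each block, in $O(n\log^22n)$ operations. Proposition \ref{pro:weight} then gives the total. The numbers $a_i$, $b_j$ and $1/(z_i-c)$ are found with relative error $O(u)$. Pad both lists with zeros to length $n$, and split them dyadically into groups $I$ of sizes $L=1,2,\dots,n$.

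\emph{Constants.} For each group let $D_I=\prod_{j\in I}(1-b_js)$, with $a_i$ in place of $b_j$ for targets, and let $E_I=1/D_I\bmod s^{2L}$. They follow from the two halves of $I$ by
\[
D_I=D'D'',\qquad E=E'E''\bmod s^L,\qquad E_I=E(2-D_IE)\bmod s^{2L}.
\]
The exact coefficients are at most $8^L$ in modulus, by \eqref{recip}. We reset to zero any computed real or imaginary part exceeding $2\cdot8^L$ in modulus. This never increases the error, and never happens if $u=0$. Each step thus consists of a bounded number of products of polynomials of norm at most $C^L$. The largest coefficient error $e_L$ therefore satisfies $e_L\leqslant C^L(e_{L/2}+u)$. Since $L+L/2+\cdots<2L$, we obtain $e_L\leqslant C^Lu$ with a larger $C$.

A polynomial of degree less than $2L$ is reduced modulo $\prod_{i\in I}(a-a_i)$ by two products, one with $E_I$ and one with the reversal of $D_I$ \cite{Borodin}. Passing the remainder to both halves and continuing, we evaluate it on $I$. This \emph{descent} has majorant at most $C^L$. One descent gives the values $D(\rho a_i)$, whose moduli are at least $2^{-n}$, with errors at most $C^nu$. We take their reciprocals, using zero instead when both parts of the computed value are below $2^{-n-2}$ in modulus. That case forces $C^nu\geqslant2^{-n-1}$. So in both cases the reciprocal has error at most $C^nu$, with a larger $C$.

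\emph{Linear part.} The numerators $P_I=D_I\sum_{j\in I}q_j/(1-b_js)$ obey $P_I=P'D''+P''D'$, and have heights at most $C^L$. We get $m_k$ for $L\leqslant k<2L$ by summing $P_IE_I$ over the source groups of size $L$, again with heights at most $C^L$, and $m_0$ by direct pairwise summation. Now use \eqref{split}. For $L<n$, add $\sum_{L\leqslant k<2L}\rho^km_ka^k$ to the polynomial entering each target group of size $L$, so that a single descent evaluates all these terms. A second descent evaluates $\rho^na^nR(\rho a)$, and its results are multiplied by the reciprocals. Adding $m_0$ gives $F(\rho a_i)$, with majorant at most $1+2\sum_L(C\rho)^L\leqslant2$.

In this estimate each computed constant attached to a group of size $L$ may be replaced by a bound $C^L$ that dominates both its modulus and its error divided by $u$. No $C$ depends on $\rho$, which we choose accordingly. With this majorant, an error in a constant counts as one more rounding in \eqref{round}. The depth is $O(\log^2N)$, including the pairwise summation over blocks, and the transposed blocks use the same constants. This proves \eqref{main}.
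\end{proof}

\section{Stability estimates for polynomial transforms}
\label{se:poly}

We return to linear algorithms with stored constants. Call a matrix $M$ \emph{Cauchy-like} if $(x_i-y_j)M_{ij}=\alpha_i\beta_j$ for some numbers $x_i,y_j,\alpha_i,\beta_j$, where the $y_j$ are distinct.

\begin{lemma}
\label{lem:like}
Let $M$ be Cauchy-like with at most $N$ rows and columns, and let $u\log^2N$ be small. There is a linear algorithm for $M$ of size $O(N\log^2N)$ whose error matrix satisfies $|\Delta|\leqslant Cu\log^2N\,|M|$. If the nodes are real, then also $\|\Delta\|\leqslant Cu\log^3N\,\|M\|$. The same holds for $M^T$.
\end{lemma}

\begin{proof}
Write $M=\diag(\alpha)\,\Gamma\diag(\beta)+M_0$, where $M_0$ keeps the entries with $x_i=y_j$. There is at most one in each row, so $M_0$ can be applied directly. Theorem \ref{the:cauchy} gives the first bound.

For the second we show that $\|\,|M|\,\|\leqslant C\log N\,\|M\|$, by the classical argument for triangular truncation \cite{Kwapien}. After unimodular scalings we may assume $\alpha_i,\beta_j\geqslant0$. Then $|M_{ij}|=\sgn(x_i-y_j)M_{ij}$ whenever $x_i\neq y_j$. Number the distinct node values in increasing order, using $\lceil\log_22N\rceil$ binary digits. Classify the entries by the leading digit in which the numbers of $x_i$ and $y_j$ differ, and by the sign of $x_i-y_j$. Each class is a union of submatrices of $M$ with disjoint rows and disjoint columns, so its norm is at most $\|M\|$. The columns of $|M_0|$ have disjoint supports, so its norm is also at most $\|M\|$.
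\end{proof}

\begin{proposition}
\label{pro:eval}
For arbitrary complex $z_1,\dots,z_N$ there is a linear algorithm of size $O(N\log^2N)$ that maps the coefficients of $f(z)=\sum_{k<N}c_kz^k$ to the values $f(z_i)$. If $u\log^2N$ is small, the computed values satisfy
\[
|\hat f_i-f(z_i)|\leqslant Cu\log^2N\,\|c\|\Big(\sum_{k<N}|z_i|^{2k}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Points outside the unit disc are handled by evaluating the reversed polynomial at $1/z_i$ and multiplying by $z_i^{N-1}$. So let $|z_i|\leqslant1$. Pad the coefficients to a power of two $m<2N$, which at most doubles the last sum. Let $\Phi=(m^{-1/2}\zeta_j^k)$, where the $\zeta_j$ are the $m$-th roots of unity, and write $(z_i^k)=M\Phi$. Then $(z_i-\zeta_j)M_{ij}=m^{-1/2}(z_i^m-1)\zeta_j$, and the rows of $M$ have the same norms as those of $(z_i^k)$. The FFT applies $\Phi$ with error $O(u\log N)\|c\|$ \cite[\S24.1]{Higham}, and Lemma \ref{lem:like} applies $M$.
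\end{proof}

For orthogonal polynomials we use Cuppen's factorization \cite{Cuppen}. It was combined with the approximate multipole method by Gu and Eisenstat \cite{Gu}, and applied to polynomial transforms by Tygert \cite{Tygert}.

\begin{theorem}
\label{the:op}
Let $p_0,\dots,p_{n-1}$, $n\leqslant N$, be the orthonormal polynomials of any positive measure on the real line with finite moments and at least $n$ points in its support. Let $P=(d_i\,p_k(x_i))$, for at most $N$ arbitrary real points $x_i$ and real factors $d_i$. Then $P$ and $P^T$ have linear algorithms of size $O(N\log^3N)$. If $u\log^4N$ is small, their error matrices satisfy
\beq
\|\Delta\|\leqslant Cu\log^4N\,\|P\|.
\label{opbound}
\eeq
For $P$ the same inequality holds between each row of $\Delta$ and the corresponding row of $P$. Neither the size bound nor $C$ depends on the measure or on the points.
\end{theorem}

\begin{proof}
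For the vector $p=(p_0,\dots,p_{n-1})^T$, the three-term recurrence reads
\beq
x\,p(x)=Jp(x)+\psi(x)\,e_{n-1}.
\label{rec}
\eeq
Here $\psi$ is a polynomial, $e_{n-1}$ is the last coordinate vector, and $J$ is symmetric tridiagonal with positive off-diagonal entries. Hence $J=Q\diag(\lambda)Q^T$, with $Q$ orthogonal and the $\lambda_j$ distinct.

Write $J=(J_1\oplus J_2)+vv^T$, where $J_1,J_2$ are matrices of the same kind, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $Q_1,Q_2$ be their eigenvector matrices and $\lambda_i'$ their eigenvalues. Put $\Omega=(Q_1\oplus Q_2)^TQ$ and $v'=(Q_1\oplus Q_2)^Tv$. Then
\[
(\lambda_i'-\lambda_j)\,\Omega_{ij}=-v_i'\,(Q^Tv)_j,
\]
so $\Omega$ is orthogonal and Cauchy-like with real nodes. By recursion, $Q$ is a product of $\lceil\log_2n\rceil$ block-diagonal matrices with blocks of this type. Lemma \ref{lem:like} applies each factor, or its transpose, with size $O(N\log^2N)$ and with an error matrix of norm $O(u\log^3N)$. The factors are orthogonal, so $Q$ and $Q^T$ are applied with error matrices of norm $O(u\log^4N)$.

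Let $M=PQ$. From \eqref{rec}, $(x_i-\lambda_j)M_{ij}=d_i\,\psi(x_i)\,Q_{n-1,j}$, so $M$ is Cauchy-like too. Applying $P=MQ^T$ in two stages gives $(M+\Delta_1)(Q^T+\Delta_2)$, that is,
\[
\Delta=\Delta_1Q^T+(M+\Delta_1)\Delta_2.
\]
The matrices $M$ and $P$ have the same norm and the same row norms. Both claims for $P$ now follow from Lemma \ref{lem:like}. For $P^T=QM^T$ the argument is the same.
\end{proof}

\begin{remark}
The theorem covers, uniformly, the Hermite and Laguerre polynomials, the Jacobi polynomials with arbitrarily large parameters, and all discrete measures. It is the last case that Abel inversion requires.
\end{remark}

\section{Numerical analysis: Abel inversion from arbitrary samples}
\label{se:abel}

Let $\overline P_k$ be the orthonormal Legendre polynomials on $(0,1)$, and let $\rmd\mu=\rmd x/\sqrt{x(1-x)}$. Theorem 1 of \cite{DeMicheli} can be written as
\beq
(A\overline P_k)\left(\sin^2\tfrac t2\right)=\frac{2(-1)^k}{\sqrt{2k+1}}\,\sin\left(k+\tfrac12\right)t\qquad(0\leqslant t\leqslant\pi).
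\label{svd}
\eeq
Since $\rmd\mu=\rmd t$, for $f=\sum_{k<n}c_k\overline P_k$ we have
\beq
\|Af\|_{L^2_\mu}^2=2\pi\sum_{k<n}\frac{|c_k|^2}{2k+1},\qquad\|f\|_{L^2}\leqslant\sqrt{n/\pi}\,\|Af\|_{L^2_\mu}.
\label{norms}
\eeq

Suppose that data $g_i$ are given at distinct points $x_1,\dots,x_N\in(0,1]$, with weights $w_i>0$, and put $\|g\|_w^2=\sum_iw_i|g_i|^2$. For $n\leqslant N$, let $f_n$ be the polynomial of degree less than $n$ that minimizes the discrepancy $\|Af-g\|_w$, and let $\delta_n$ be the minimum. The exact map $g\mapsto Af_n\in L^2_\mu$ has norm
\[
\Lambda_n\doteq\sup_{\deg f<n}\frac{\|Af\|_{L^2_\mu}}{\|Af\|_w},
\]
which measures the quality of the sampling and does not depend on any algorithm.

As in the method of Minerbo and Levy \cite{Minerbo}, we use polynomials orthogonal on the samples. Let $p_k$ be orthonormal for $\sum_iw_ix_i\delta_{x_i}$, and let $\phi_k(x)=\sqrt x\,p_k(x)$. The $\phi_k$ are orthonormal for $\|\cdot\|_w$, and the first $n$ of them span the image under $A$ of the polynomials of degree less than $n$. The algorithm has three steps.

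\begin{enumerate}
\item[\textbf{1.}] By Theorem \ref{the:op}, compute $\gamma_k=\sum_iw_ig_i\phi_k(x_i)$ for $k<N$.
\item[\textbf{2.}] Compute all the discrepancies $\delta_l=(\sum_{k\geqslant l}|\gamma_k|^2)^{1/2}$, and select $n$, for instance by Morozov's principle.
\item[\textbf{3.}] Let $m$ be the power of two in $[n,2n)$, and $t_j=\pi(j+\frac12)/m$ for $0\leqslant j<m$. By Theorem \ref{the:op}, compute $h_j=\sum_{k<n}\gamma_k\phi_k(\sin^2(t_j/2))$. Then obtain by one FFT
\beq
c_k=(-1)^k\,\frac{\sqrt{2k+1}}m\sum_{j<m}h_j\sin\left(k+\tfrac12\right)t_j\qquad(k<n).
\label{coef}
\eeq
\end{enumerate}

\begin{theorem}
\label{the:abel}
These steps take $O(N\log^3N)$ operations, with stored constants depending on the points, the weights and, in Step 3, on $n$. In exact arithmetic they return all the $\delta_l$ and the Legendre coefficients of $f_n$. If $u\log^4N$ is small and $\varepsilon_u\doteq Cu\log^4N\,\|g\|_w$, the computed quantities satisfy
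\beq
|\hat\delta_l-\delta_l|\leqslant\varepsilon_u,\qquad\|A(\hat f_n-f_n)\|_{L^2_\mu}\leqslant\Lambda_n\,\varepsilon_u.
\label{abelround}
\eeq
If moreover $\|g-Af\|_w\leqslant\varepsilon$ for a bounded function $f$, then for every polynomial $p$ of degree less than $n$,
\beq
\|f-\hat f_n\|_{L^2}\leqslant\|f-p\|_{L^2}+\sqrt{n/\pi}\,\Lambda_n\big(\|A(f-p)\|_w+\varepsilon+\varepsilon_u\big).
\label{total}
\eeq
\end{theorem}

\begin{proof}
Orthonormality gives $Af_n=\sum_{k<n}\gamma_k\phi_k$ and the formula in Step 2. The matrix $S=(\sqrt{2/m}\,\sin(k+\frac12)t_j)_{k,j<m}$ is orthogonal, so \eqref{coef} follows from \eqref{svd}.

Step 1 applies an orthogonal matrix to $(\sqrt{w_i}\,g_i)$. By \eqref{opbound}, $\|\hat\gamma-\gamma\|\leqslant Cu\log^4N\,\|g\|_w$. The tail sums in Step 2 have nonnegative terms. Formed from dyadic partial sums, they cost $O(N\log N)$ operations and have relative error $O(u\log N)$. This proves the first bound in \eqref{abelround}.

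The matrix $(\sqrt{\pi/m}\,\phi_k(\sin^2(t_j/2)))_{j<m,\,k<n}$ has norm $\Lambda_n$, by \eqref{svd} and the orthogonality of $S$. By \eqref{opbound}, the vector $\sqrt{\pi/m}\,h$ is therefore computed with error at most $Cu\log^4N\,\Lambda_n\|g\|_w$. To apply $S$, we extend this vector oddly, multiply by $e^{\rmi t/2}$, and use an FFT of length $2m$ followed by a diagonal scaling. The normwise relative error is $O(u\log N)$. The first $n$ entries of the exact result are $(-1)^k\sqrt{2\pi/(2k+1)}\,c_k$, and the last scaling changes each by a relative amount $O(u)$. The second bound in \eqref{abelround} now follows from \eqref{norms}.

Finally, the least-squares map is linear and recovers $p$ from $Ap$. Hence $\|A(f_n-p)\|_{L^2_\mu}\leqslant\Lambda_n(\|A(f-p)\|_w+\varepsilon)$. Together with \eqref{abelround} and \eqref{norms}, this gives \eqref{total}.
\end{proof}

Thus rounding enters \eqref{total} only as additional noise of relative level $O(u\log^4N)$, wherever the samples lie. If $n$ is selected among the powers of two, all the tables together hold $O(N\log^3N)$ numbers. One more use of Theorem \ref{the:op} evaluates the solution at any $N$ real points.

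\begin{remark}
The passage through polynomials cannot be replaced by an exact fast summation of Abel's kernel. This follows from a standard conjugation argument (cf.\ \cite{Burgisser}). Let the numbers $x_i>y_j$ be algebraically independent over $\mathbb Q$, and suppose that $((x_i-y_j)^{-1/2})_{i,j\leqslant N}$ has a linear algorithm of size $s$. Regard its constants as variables. The differences between the entries it computes and the required ones are $N^2$ polynomials of degree at most $s$ in at most $s$ variables. Automorphisms of $\mathbb C$ fixing the nodes change the signs of the square roots independently, so these polynomials have $2^{N^2}$ zero patterns. By \cite{Ronyai}, $m$ polynomials of degree at most $d$ in $s$ variables have at most $\binom{md+s}s$ zero patterns. Hence $2^{N^2}\leqslant(e(N^2+1))^s$, and $s$ is at least of order $N^2/\log N$.
\end{remark}

\section{Conclusions}

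In the standard rounding model, and with stored constants, exactness, nearly linear cost and stability are compatible at arbitrary nodes. For Cauchy sums and for polynomial evaluation, stability is obtained within the classical count of $O(N\log^2N)$ operations (Theorem \ref{the:cauchy} and Proposition \ref{pro:eval}). For real orthogonal polynomial transforms and for Abel inversion the count is $O(N\log^3N)$ (Theorems \ref{the:op} and \ref{the:abel}). In each case the same algorithm serves at every sufficiently fine precision, and loses only $O(\log\log N)$ bits in the stated sense.

We have not analysed the cost of computing the tables of Theorem \ref{the:op} in finite precision, and we do not know whether its third logarithm can be removed. We have also made no attempt to reduce the separation constant or the range of exponents to the level needed for an implementation.

\end{document}
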